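# Why Is SoftNDCG Close to NDCG?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking functions are commonly judged by Normalized Discounted Cumulative Gain (NDCG), which is a discontinuous function of the document scores. SoftRank trains on a Gaussian smoothing of it, called SoftNDCG. He and Liu bounded the gap between the two when the scores are separated. Their proof estimates the mean and variance of each random rank and shows that the rank concentrates on one integer.

This report gives a short proof of their theorem. The relative change in a document's discount is at most the number of its pairwise comparisons that the noise reverses, and taking expectations finishes the argument. The resulting bound is stronger than the original. It controls the relative error, holds at every noise level, and does not involve the number of relevance grades. One further observation removes the dependence on the number of documents.

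## I. Introduction

A retrieval system answers a query by scoring documents and sorting them. Measures such as NDCG depend only on the resulting order, so they give no useful gradient for training. SoftRank [1] treats the scores as Gaussian random variables and optimizes a smooth surrogate, SoftNDCG.

He and Liu [2] asked how faithful this surrogate is. Their main result [2, Theorem 2] bounds its distance from NDCG by $2^{K-1}N(\varepsilon_1+\varepsilon_2)$, for at most $N$ documents and $K$ relevance grades. Both error terms vanish with the noise. The term $\varepsilon_1$ pays for replacing the true rank by the mean of the random rank. The term $\varepsilon_2$ pays for exchanging expectation and discount, and it requires a variance computation, a concentration lemma, a case analysis and a restriction on the noise. Two questions arise: a) can the mean rank be avoided, together with everything behind $\varepsilon_2$? b) must the bound grow with $K$ and $N$?

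The answers are yes and no, respectively. The proof below keeps two ingredients of the earlier work: the description of a rank as a sum of Bernoulli variables [1, 2], and the classical Gaussian tail bound, applied to each comparison as in [2]. The change is to estimate $\mathbb E|R-r|$ in place of $|\mathbb ER-r|$, where $R$ is the random rank and $r$ the true one. The same sum of tail probabilities bounds both quantities, but the first controls the whole error.

Passing from position errors to errors in a ranking measure is an established idea. Qin, Liu and Li [3] use it for a deterministic approximation of positions, and Thonet et al. [4] for smoothed rank indicators. The closest argument I know is due to Ganguly [5, Eq. (8)], who takes expectations in $|1/k-1/r|\le |r-k|/k$ to study reciprocal rank under random reranking. For DCG, that paper uses a Taylor expansion and discards the remainder. Lemma 1 below is the counterpart of the reciprocal-rank inequality for the logarithmic discount, with no remainder. He and Liu also wrote a later article on this subject [6], which I have not been able to consult. All comparisons with their proof refer to [2].

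Sections II and III define NDCG and SoftNDCG. Section IV explains what an approximation bound implies for learning, and is not used in the later proofs. Section V proves the main theorem, and Section VI removes the dependence on list length.

## II. The Ranking Framework

Fix a query with $n$ documents. Document $j$ has features $\mathbf x_j$, a label $l_j\in\{0,\dots,K-1\}$ and a gain $g_j=2^{l_j}$. A ranking function with parameter $\boldsymbol\omega$ gives it the score $s_j=f(\boldsymbol\omega,\mathbf x_j)$. Write $s_{ij}=s_i-s_j$. When the scores are distinct, the position of document $j$, counted from zero, is

$$
r_j=\sum_{i\ne j}b_{ij},\qquad b_{ij}=\mathbf 1[s_{ij}>0].
$$

The NDCG of this ranking is

$$
G=\frac1{G_{\max}}\sum_{j=1}^n g_jD(r_j),\qquad D(r)=\frac1{\log(2+r)},
$$

where $G_{\max}$ is the largest value of the sum over all orderings. Thus $0<G\le1$. The base of the logarithm cancels in the normalization.

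## III. The SoftRank Objective

SoftRank adds independent $\mathcal N(0,\sigma^2)$ noise to the scores. With $Z$ a standard normal variable, document $i$ then beats document $j$ with probability

$$
\pi_{ij}=\Pr\bigl(s_{ij}+\sqrt2\,\sigma Z>0\bigr).
$$

The rank distribution $p_j$ is obtained from the point mass at $0$ by applying, for each $i\neq j$, the update

$$
p(r)\ \leftarrow\ \pi_{ij}\,p(r-1)+(1-\pi_{ij})\,p(r).
$$

Each update is convolution with a Bernoulli law. Hence $p_j$ is the law of

$$
R_j=\sum_{i\ne j}B_{ij},
$$

where the summands are independent Bernoulli variables with means $\pi_{ij}$. SoftNDCG is

$$
\mathcal G=\frac1{G_{\max}}\sum_{j=1}^n g_j\sum_{r=0}^{n-1}D(r)p_j(r)
=\frac1{G_{\max}}\sum_{j=1}^n g_j\,\mathbb E D(R_j).
$$

SoftRank minimizes the training average of $O_1=1-\mathcal G$ as a substitute for that of $O_2=1-G$.

## IV. What Does Directness Guarantee?

He and Liu measure the directness of a surrogate by $|O_1-O_2|$. The following standard comparison shows why this quantity matters. For two bounded losses $O_1,O_2$, let $\hat L_k(\boldsymbol\omega)$ be the training average of $O_k$, and let $L_k(\boldsymbol\omega)$ be its expectation on a new query.

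**Theorem 1.** *For $k=1,2$, let $\boldsymbol\omega_k$ minimize $\hat L_k$, and suppose that $|O_1-O_2|\le\alpha_k$ at $\boldsymbol\omega_k$ on every training query. Then*

$$
0\le \hat L_2(\boldsymbol\omega_1)-\hat L_2(\boldsymbol\omega_2)\le\alpha_1+\alpha_2,
$$

$$
|L_2(\boldsymbol\omega_1)-L_2(\boldsymbol\omega_2)|\le\alpha_1+\alpha_2+2\sup_{\boldsymbol\omega}|L_2(\boldsymbol\omega)-\hat L_2(\boldsymbol\omega)|.
$$

*Proof:* The first claim follows from

$$
\hat L_2(\boldsymbol\omega_2)\le\hat L_2(\boldsymbol\omega_1)\le\hat L_1(\boldsymbol\omega_1)+\alpha_1\le\hat L_1(\boldsymbol\omega_2)+\alpha_1\le\hat L_2(\boldsymbol\omega_2)+\alpha_1+\alpha_2 .
$$

The triangle inequality gives the second. ∎

In [2, Theorem 1], the closeness assumption is made on all queries, and the last bound is stated as $2\alpha_1+\alpha_2$, with no sampling term. That statement is false as printed. Take two equally likely queries $u,v$, the training set $\{u\}$, and two parameter values. At these two values, let $O_1=(0,\alpha)$ and $O_2=(\alpha,0)$ on $u$, and let $O_1=O_2=(1,0)$ on $v$. We may take $\alpha_1=\alpha_2=\alpha$. The difference of expected losses is $(1+\alpha)/2$, which exceeds $3\alpha$ for $0<\alpha<1/5$. This error does not affect their theorem on SoftRank.

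## V. A Short Analysis of SoftRank

**Theorem 2.** *Suppose that $n\le N$ and that $|s_{ij}|\ge\delta>0$ for all $i\ne j$. For any $\sigma>0$, put*

$$
\eta=\frac{\sigma}{\delta\sqrt\pi}\,e^{-\delta^2/(4\sigma^2)},\qquad \varepsilon_1=\frac{N-1}{2}\,\eta .
$$

*Then*

$$
|O_1-O_2|\le(n-1)\,\eta\,G. \tag{1}
$$

*In particular, for every $\varepsilon_2\ge0$,*

$$
|O_1-O_2|\le2\varepsilon_1\le2^{K-1}N(\varepsilon_1+\varepsilon_2). \tag{2}
$$

The theorem of He and Liu is the outer inequality in (2), with the same $\varepsilon_1$ and with

$$
\varepsilon_2=\sqrt{\frac{\varepsilon_3}{1-5\varepsilon_3}}+5\varepsilon_3,\qquad
\varepsilon_3=1-\operatorname{erf}^2\!\left(\frac{\delta}{2\sigma}\right),
$$

under the extra hypothesis $\sigma<\delta\big/\bigl(2\operatorname{erf}^{-1}\sqrt{(N-2)/(N-1)}\bigr)$. This $\varepsilon_2$ is nonnegative whenever it is defined, so Theorem 2 contains their result in full.¹

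The proof uses one fact about the discount.

**Lemma 1.** *For all integers $a,b\ge0$,*

$$
|D(a)-D(b)|\le|a-b|\,D(b).
$$

*Proof:* If $a>b$, this holds because $0<D(a)<D(b)$ and $a-b\ge1$. Otherwise put $k=b-a\ge0$. Then $2+b\le(2+a)2^k\le(2+a)^{k+1}$, and taking logarithms gives $D(b)\le D(a)\le(k+1)D(b)$. ∎

*Proof of Theorem 2:* Let $t=\delta/(\sqrt2\,\sigma)$, and let $\varphi$ be the standard normal density. The probability that a given comparison is reversed satisfies

$$
\mathbb E|B_{ij}-b_{ij}|=\Pr\!\left(Z\ge\frac{|s_{ij}|}{\sqrt2\,\sigma}\right)
\le\int_t^\infty\frac zt\,\varphi(z)\,dz=\frac{\varphi(t)}t=\eta. \tag{3}
$$

Summing over $i\ne j$ gives $\mathbb E|R_j-r_j|\le(n-1)\eta$. By Lemma 1,

$$
|\mathcal G-G|\le\frac1{G_{\max}}\sum_{j=1}^n g_jD(r_j)\,\mathbb E|R_j-r_j|\le(n-1)\,\eta\,G. \tag{4}
$$

This is (1). The first inequality in (2) follows from $G\le1$ and $n\le N$. The second holds because either $N\ge2$ or $\varepsilon_1=0$. ∎

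The proof does not use independence of the $B_{ij}$. It therefore also applies to the expected NDCG obtained by actually sorting the noisy scores. It also works for any nonnegative gains that are not all zero.

¹ Misprints in the definitions of [2] are read as in the proof given there: $r_j$ is the predicted position, erf is the usual error function, and a noisy score difference has variance $2\sigma^2$. Using the variance $\sigma^2$ printed in Section III of [2] would only decrease the probability in (3).

## VI. Does the Length of the List Matter?

The preceding proof treats every pair of scores as if it were only $\delta$ apart. In fact, documents that are far apart in the ranking have much larger gaps.

**Theorem 3.** *Under the assumptions of Theorem 2, for every $n$ and $K$,*

$$
|O_1-O_2|\le2\eta\,G .
$$

*Proof:* Consecutive scores in sorted order differ by at least $\delta$, so $|s_{ij}|\ge\delta|r_i-r_j|$. For fixed $j$, each value $k\ge1$ of $|r_i-r_j|$ occurs at most twice. The equality in (3) now gives

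$$
\mathbb E|R_j-r_j|\le2\sum_{k\ge1}\Pr(Z\ge kt)
=2\int_t^\infty\left\lfloor\frac zt\right\rfloor\varphi(z)\,dz\le2\eta .
$$

Insert this in the first inequality of (4). ∎

As $\sigma/\delta\to0$, this bound is optimal up to an absolute constant. Take two documents with labels $1$ and $0$, and with $s_1-s_2=\delta$. Then $G=1$ and

$$
G-\mathcal G=\frac{D(0)-D(1)}{2D(0)+D(1)}\,\Pr(Z\ge t)=\frac{\log(3/2)}{\log18}\,\Pr(Z\ge t).
$$

The constant exceeds $0.14$, and $\Pr(Z\ge t)/\eta\to1$ as $t\to\infty$ by l'Hôpital's rule.

The ratio $\delta/\sigma$ alone therefore controls the accuracy of SoftNDCG. By Theorems 1 and 3, a maximizer of training SoftNDCG is within $4\eta$ of the best training NDCG, provided that both it and an NDCG maximizer separate the scores by $\delta$ on every training query. This separation remains an assumption, as it is in [2], and the SoftNDCG maximizer may itself change with $\sigma$.
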